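\documentclass{article}

\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Signs}{\mathrm{Signs}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf On the exact minimization of saturated loss functions:\\ a short proof by the ratio test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Lauer states that linear regression with a saturated loss, on $N$ points in general position with $d$ regressors, can be solved exactly in $\O(N^{c+d})$ operations when an ordinary fit costs $\O(N^c)$. We give a short, self-contained proof based on one fact: subtracting from a real number another one of no larger magnitude cannot reverse its sign. Used once per variable, this fact lists all inlier sets and settles all ties on the way, so the general position assumption can be dropped. The same argument covers robust subspace estimation, with an exponent lower by one than the original. It also proves the theorem for Lauer's own regression algorithm.
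\end{abstract}

\section{Introduction}
\label{sec:intro}

A saturated loss protects an estimate from outliers by charging the same price for all errors beyond a threshold. The resulting cost is nonconvex, but it is minimized by an ordinary fit once the optimal set of inliers is known. An exact algorithm therefore only needs a short list of sets that contains this one. The main theorem of \citet[Theorem~1]{Lauer18} obtains in this way a complexity of $\O(N^{c+d})$ for regression on $N$ points in general position, where $d$ is the number of regressors and $\O(N^c)$ is the cost of a fit. A second theorem treats subspace estimation.

Earlier arguments for results of this kind follow two main routes. The first one moves a separating hyperplane until it is fixed by data points, and then tries all labelings of the points lying on it. \citet{Lauer18} does this by adapting a rotation argument from \citet{Lauer15}. He must then show that the rotated hyperplane still represents a regression model, set aside the case of few inliers, and bound the number of ties through general position. \citet{He23} take a similar route for classification, also in general position, and \citet{Enqvist15} give related enumerations for geometric fitting. The second route visits the regions cut out of the parameter space by the $2N$ threshold hyperplanes; see \citet{Liu16} and \citet[Section~2.2]{Meng26}. It needs no assumption on the data, but leaves the work to an algorithm for constructing arrangements, such as that of \citet{Edelsbrunner86}. Alternatively, \citet{Meng26} use the number of regions to bound a branch-and-bound tree by $\O(N^{d+1})$ nodes, each one a convex program.

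This paper replaces these geometric steps with a single identity between sign vectors, whose proof takes three lines (Lemma~\ref{lem:ratio}). The point is that {\em when one variable is moved to its nearest breakpoint, all the ties created by the move are resolved by one sign, that of the displacement}. Ties thus never have to be counted, excluded or perturbed away. An induction on the number of variables then gives the bound $\O(N^{c+d})$ for every data set (Theorem~\ref{thm:reg}). The proof uses no rank condition and no theorem on polyhedra, arrangements or linear classifiers.

The ingredients are classical. The nearest breakpoint is found by the ratio test of the simplex method, and the composition of sign vectors comes from oriented matroids \citep{Bjorner99}. Recursion on the dimension was used by \citet{Johnson78} for the densest hemisphere problem. Closest to our recursion is the quantifier elimination of \citet{Loos93}, which tests a variable at each root and infinitesimally near it. The encoding of inliers by signs is taken from \citet{Lauer18}. What we contribute is the short proof assembled from these ideas; the bounds themselves can also be reached by the second route above.

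\paragraph{Notation} Vectors and matrices are in bold, $\g 1$ is the all-ones vector and $I=\{1,\dots,N\}$. The function $\sgn$ takes values in $\{-1,0,1\}$ and acts entrywise on vectors. For two sign vectors, $\g q\circ\g r$ is obtained by replacing each zero entry of $\g q$ with the corresponding entry of $\g r$. Complexities count arithmetic operations and comparisons on real numbers, with the dimension fixed.

\paragraph{Paper organization} The two problems and the refitting step are stated in Section~\ref{sec:pb}. Section~\ref{sec:exact} proves the complexity bounds for arbitrary data. Section~\ref{sec:original} derives the original theorem, for the original regression algorithm, from the same identity. It also shows why both original algorithms have to be modified on degenerate data. Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}
\label{sec:pb}

Fix $p\in\{0,1,2\}$ and a threshold $\epsilon>0$. For a model $\theta$ with errors $e_1(\theta),\dots,e_N(\theta)$, the inlier set and the saturated cost are
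\begin{equation}\label{eq:I1}
I_1(\theta)=\{i\in I: |e_i(\theta)|<\epsilon\},\qquad
J_p(\theta)=\begin{cases} N-|I_1(\theta)|, & \text{if } p=0,\\[2pt]
\sum_{i\in I}\min(|e_i(\theta)|,\epsilon)^p, & \text{if } p\in\{1,2\}.\end{cases}
\end{equation}
For $p=0$, one may prefer to count an error of exactly $\epsilon$ as an inlier, and both conventions appear in \citet{Lauer18}. Our proofs cover the second one after replacing $<$ by $\leq$ in every inlier test.

\begin{problem}[$\ell_{p,\epsilon}$-linear regression]\label{pb:reg}
For data $(\g x_i,y_i)\in\R^d\times\R$, $i\in I$, minimize $J_p(\g w)$ globally over $\g w\in\R^d$, with $e_i(\g w)=y_i-\g w^T\g x_i$.
\end{problem}

\begin{problem}[$\ell_{p,\epsilon}$-subspace estimation]\label{pb:sub}
For data $\g x_i\in\R^d$, $i\in I$, minimize $J_p(\g B)$ globally over the matrices $\g B\in\R^{d\times d_s}$ with orthonormal columns, with $e_i(\g B)=\|\g x_i-\g B\g B^T\g x_i\|$.
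\end{problem}

In both problems, the ordinary fit on a set $S\subseteq I$ is the subproblem
\begin{equation}\label{eq:fit}
\hat\theta_S\in\argmin_\theta\ \begin{cases}\max_{i\in S}|e_i(\theta)|, & \text{if } p=0,\\[2pt]
\sum_{i\in S}|e_i(\theta)|^p, & \text{if } p\in\{1,2\},\end{cases}
\end{equation}
with $\hat\theta_\emptyset$ an arbitrary model. As in the original theorems, we suppose throughout that~\eqref{eq:fit} can be solved in $\O(N^c)$ operations for a constant $c\geq1$. It is well known that refitting a model on its inliers cannot increase the cost; see, e.g., \citet{Liu16} and \citet{Lauer18}.

\begin{lemma}\label{lem:fit}
For any model $\theta$ and $S=I_1(\theta)$, we have $J_p(\hat\theta_S)\leq J_p(\theta)$.
\end{lemma}
\begin{proof}
For $p=0$, every $i\in S$ satisfies $|e_i(\hat\theta_S)|\leq\max_{j\in S}|e_j(\theta)|<\epsilon$, so $S\subseteq I_1(\hat\theta_S)$. Otherwise,
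\[
J_p(\hat\theta_S)\leq\sum_{i\in S}|e_i(\hat\theta_S)|^p+\epsilon^p(N-|S|)\leq\sum_{i\in S}|e_i(\theta)|^p+\epsilon^p(N-|S|)=J_p(\theta).\qedhere
\]
\end{proof}

\section{Exact algorithms with polynomial time-complexity for arbitrary data}
\label{sec:exact}

By Lemma~\ref{lem:fit}, it is enough to list all inlier sets. In both problems, the inlier set will be read from the signs of a vector lying in an affine subspace of fixed dimension. We therefore start by listing the sign vectors of such a subspace.

\begin{lemma}[Ratio test]\label{lem:ratio}
Let $\g v,\g a\in\R^m$ with $\g a\neq\g 0$. There is an index $j$ with $a_j\neq0$ such that, for $t=v_j/a_j$,
\begin{equation}\label{eq:ratio}
\sgn\g v=\sgn(\g v-t\g a)\circ\sgn(t\g a).
\end{equation}
\end{lemma}
\begin{proof}
Among the $j$ with $a_j\neq0$, choose one minimizing $|v_j/a_j|$. Then $|ta_i|\leq|v_i|$ for all $i$. Hence $v_i-ta_i$ has the sign of $v_i$ whenever it is nonzero, and when it is zero we have $v_i=ta_i$.
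\end{proof}

The right-hand side of~\eqref{eq:ratio} involves a vector from which the direction $\g a$ has been eliminated, and otherwise only the sign of $t$. Algorithm~\ref{alg:signs} tries every index $j$ and every value $s$ of this sign.

\begin{algorithm}[ht]
\caption{$\Signs(\g b;\g a_1,\dots,\g a_k)$, for vectors in $\R^m$\label{alg:signs}}
\begin{algorithmic}
\STATE If $k=0$, output $\sgn\g b$ and stop.
\STATE If $\g a_k=\g 0$, output $\Signs(\g b;\g a_1,\dots,\g a_{k-1})$ and stop.
\STATE Set $\g a\leftarrow\g a_k$.
\FORALL{$j$ such that $a_j\neq0$}
  \STATE Let $P_j$ be the linear map $\g v\mapsto\g v-(v_j/a_j)\,\g a$.
  \STATE Output $\g q\circ\sgn(s\g a)$ for all $\g q\in\Signs(P_j\g b;P_j\g a_1,\dots,P_j\g a_{k-1})$ and $s\in\{-1,0,1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:signs}
For fixed $k$, Algorithm~\ref{alg:signs} outputs at most $(3m)^k$ vectors in $\O(m^{k+1})$ operations. They include $\sgn\g v$ for every $\g v\in\g b+\spn(\g a_1,\dots,\g a_k)$.
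\end{proposition}
\begin{proof}
We use induction on $k$. The cases $k=0$ and $\g a_k=\g 0$ are immediate. Otherwise, apply Lemma~\ref{lem:ratio} to $\g v$ and $\g a=\g a_k$ to get $j$ and $t$. Since $P_j$ is linear and $P_j\g a_k=\g 0$,
\[
\g v-t\g a=P_j\g v\in P_j\g b+\spn(P_j\g a_1,\dots,P_j\g a_{k-1}).
\]
The recursive call for $j$ thus produces $\g q=\sgn(\g v-t\g a)$, and by~\eqref{eq:ratio} the choice $s=\sgn t$ outputs $\sgn\g v$.

There are at most $m$ recursive calls and each of their outputs is used three times, which gives at most $(3m)^k$ vectors. The calls cost $m\cdot\O(m^k)$, forming their arguments costs $\O(m^2)$, and each output costs $\O(m)$. The total is $\O(m^{k+1})$.
\end{proof}

\subsection{$\ell_{p,\epsilon}$-linear regression}
\label{sec:reg}

Let $\g X$ have rows $\g x_i^T$, let $\g y$ have entries $y_i$, and define
\begin{equation}\label{eq:v}
\g v(\g w)=\g b+\g A\g w\in\R^{2N},\qquad
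\g b=\begin{bmatrix}\g y-\epsilon\g 1\\-\g y-\epsilon\g 1\end{bmatrix},\qquad
\g A=[\g a_1,\dots,\g a_d]=\begin{bmatrix}-\g X\\ \g X\end{bmatrix}.
\end{equation}
Entries $i$ and $i+N$ of $\g v(\g w)$ are $e_i(\g w)-\epsilon$ and $-e_i(\g w)-\epsilon$. Therefore,
\begin{equation}\label{eq:S}
I_1(\g w)=S(\sgn\g v(\g w)),\qquad\text{where } S(\g q)=\{i\in I: q_i<0,\ q_{i+N}<0\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Exact $\ell_{p,\epsilon}$-regression for arbitrary data\label{alg:reg}}
\begin{algorithmic}
\STATE For each $\g q\in\Signs(\g b;\g a_1,\dots,\g a_d)$, compute the fit~\eqref{eq:fit} on $S(\g q)$.
\RETURN a fit with the smallest cost $J_p$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reg}
For every data set, Algorithm~\ref{alg:reg} solves Problem~\ref{pb:reg} in $\O(N^{c+d})$ operations.
\end{theorem}
\begin{proof}
Let $\g w\in\R^d$. By Proposition~\ref{prop:signs} and~\eqref{eq:S}, the algorithm computes a fit on $I_1(\g w)$. By Lemma~\ref{lem:fit}, the returned model has cost at most $J_p(\g w)$. As $\g w$ is arbitrary, this model is a global minimizer. The list is built in $\O(N^{d+1})$ operations, and each of its at most $(6N)^d$ members takes $\O(N^c)$ operations to fit and evaluate.
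\end{proof}

For the saturated squared loss, the fit is a least squares problem with $c=1$, and the total is $\O(N^{d+1})$.

\subsection{$\ell_{p,\epsilon}$-subspace estimation}
\label{sec:sub}

Let $D=d(d+1)/2$. The bound stated in \citet[Theorem~2]{Lauer18} is $\O(N^{c+D})$ for data in general position. We use a quadratic lifting as is done there, and save one variable because the trace of the projection matrix is known.

\begin{theorem}\label{thm:sub}
For every data set, Problem~\ref{pb:sub} can be solved in $\O(N^{c+D-1})$ operations.
\end{theorem}
\begin{proof}
With $\g M=\g B\g B^T$, the set $I_1(\g B)$ consists of the $i$ for which
\[
v_i=e_i(\g B)^2-\epsilon^2=\|\g x_i\|^2-\epsilon^2-\g x_i^T\g M\g x_i<0 .
\]
The matrix $\g M$ is symmetric and $M_{dd}=d_s-\sum_{k<d}M_{kk}$. So $\g v\in\R^N$ is an affine function of the other $D-1$ entries on or above the diagonal, with coefficients computable in $\O(N)$ operations. By Proposition~\ref{prop:signs}, $\O(N^D)$ operations give a list of at most $(3N)^{D-1}$ sets that contains every $I_1(\g B)$. By Lemma~\ref{lem:fit}, the best of the fits on these sets is a global minimizer.
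\end{proof}

\section{The original algorithms}
\label{sec:original}

The complexity bounds are now proved. However, Theorem~1 of \citet{Lauer18} is phrased for a specific procedure, his Algorithm~1, which we call Algorithm~L. We now obtain this statement too from Lemmas~\ref{lem:fit} and~\ref{lem:ratio}.

\paragraph{Algorithm L} Let $\g z_1^T,\dots,\g z_{2N}^T$ be the rows of the matrix $[\g b,\g A]$ from~\eqref{eq:v}, and start with the record $J^*=\epsilon^pN$. For each choice of $d$ of the $\g z_i$, compute a nonzero $\g h\in\R^{d+1}$ orthogonal to them with $h_1\geq0$. If $h_1>0$, set $q_i=\sgn(\g h^T\g z_i)$ and replace the zeros of $\g q$ by $\pm1$ in all possible ways. For each resulting $\g q$ with $\epsilon^p(N-|S(\g q)|)<J^*$, compute the fit on $S(\g q)$. If its cost is below $J^*$, store it and update $J^*$. Return the last stored model.

\begin{assumption}\label{ass:gp}
We have $N>d$, and the $N+1$ points $\g 0,(y_1,\g x_1),\dots,(y_N,\g x_N)$ are in general position: no affine hyperplane of $\R^{d+1}$ contains more than $d+1$ of them.
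\end{assumption}

\begin{theorem}[{\citealp[Theorem~1]{Lauer18}}]\label{thm:orig}
Under Assumption~\ref{ass:gp}, Algorithm~L solves Problem~\ref{pb:reg} in $\O(N^{c+d})$ operations. For its output to be optimal, it suffices that $\g X$ has rank $d$.
\end{theorem}
\begin{proof}
Assumption~\ref{ass:gp} implies that $\g X$ has rank $d$, since otherwise one hyperplane would contain the origin and all the data.

{\em Optimality.} Fix $\g w$. Consider the $\g u\in\R^d$ such that each nonzero entry of $\g v(\g u)$ has the sign of the same entry of $\g v(\g w)$; the vector $\g w$ is one of them. Choose one whose zero set $I_0=\{i:v_i(\g u)=0\}$ is largest. The rows of $\g A$ indexed by $I_0$ have rank $d$. Indeed, otherwise some $\g a=\g A\g\delta\neq\g 0$ vanishes on $I_0$. Lemma~\ref{lem:ratio}, applied to $\g v(\g u)$ and $\g a$, then gives a competitor $\g u-t\g\delta$ whose zero set contains $I_0$ and an index $j\notin I_0$.

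Thus $d$ linearly independent $\g z_i$ are orthogonal to $(1,\g u)$, and for this choice the algorithm sets $\g q=\sgn\g v(\g u)$. Replace a zero $q_i$ by $-1$ if $v_i(\g w)<0$ and by $+1$ if not. This yields $S(\g q)=I_1(\g w)$. Either the fit is skipped, because $J^*\leq\epsilon^p(N-|I_1(\g w)|)\leq J_p(\g w)$, or it is computed and Lemma~\ref{lem:fit} applies. The final record therefore satisfies $J^*\leq J_p(\g w)$ for all $\g w$. It is the cost of a stored model, since interpolating one point with $\g x_i\neq\g 0$ costs less than $\epsilon^pN$.

{\em Complexity.} There are $\O(N^d)$ vectors $\g h$. If $\g h$ is a positive multiple of $(1,\g u)$, the zeros of $\g q$ correspond to data points on the two affine hyperplanes $y-\g u^T\g x=\pm\epsilon$. There are at most $2d+2$ such points, so each $\g h$ leads to at most $2^{2d+2}$ fits.
\end{proof}

\paragraph{Remark on general position} Assumption~1 of \citet{Lauer18} requires general position of the same $N+1$ points, but spells it out only for hyperplanes through the origin. For $N>d$, this weaker condition still gives $\g X$ rank $d$, so Algorithm~L remains correct. Its time bound, however, becomes false. Take $y_i=\epsilon$ and $\g x_i=(i,i^2,\dots,i^d)$. A hyperplane through the origin contains at most $d$ data points, since a nonzero polynomial of degree at most $d$ has at most $d$ roots. Yet $\g z_1,\dots,\g z_d$ determine $\g h=(1,\g 0)$, for which $q_1=\dots=q_N=0$, and $2^N$ labelings are tried. General position must therefore have its usual affine meaning in Theorem~\ref{thm:orig}. Theorem~\ref{thm:reg} holds under either reading.

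\paragraph{Remark on subspace estimation} Algorithm~2 of \citet{Lauer18} lifts each $\g x_i$ to the vector formed by $-\epsilon^2$ and its quadratic monomials. For each hyperplane through the origin and $D$ lifted points, it fits the points strictly on one side together with a subset of these $D$ points. This can miss the optimum even if the $\g x_i$ are in general position, which is why Theorem~\ref{thm:sub} is not stated for that algorithm.

Take $d=p=\epsilon=2$, $d_s=1$, and four points $\g x_i=(\cos\alpha_i,\sin\alpha_i)$ such that the vectors $\g u_i=(\cos2\alpha_i,\sin2\alpha_i)$ are $(1,0)$, $(0,1)$, $(\frac35,\frac45)$ and $(-\frac35,\frac45)$. No three of the $\g x_i$ are collinear. The lifted points are the images of the $(1,\g u_i)$ under an injective linear map $\R^3\to\R^4$, so any three of them span the same hyperplane. Only sets of at most three points are thus fitted. The loss never saturates, and on a set $S$ the line of angle $\phi$ costs
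\[
\sum_{i\in S}\sin^2(\alpha_i-\phi)=\frac{|S|}{2}-\frac12\,(\cos2\phi,\sin2\phi)\cdot\sum_{i\in S}\g u_i .
\]
The inner products of the $\g u_i$ with $(65,-25)$ are $65$, $-25$, $19$ and $-59$. Their total is zero, but no nonempty proper subset of them sums to zero. So for nonempty $S\neq I$, the vector $\sum_{i\in S}\g u_i$ is nonzero and not parallel to $\sum_{i\in I}\g u_i=(1,\frac{13}{5})$, and the fit on $S$ is not optimal.

\section{Conclusions}
\label{sec:conclusion}

The polynomial complexity of saturated loss minimization in fixed dimension follows from a refitting inequality and one ratio test per variable. Since each step of the recursion resolves its own ties, the argument applies to all data sets, for regression and subspace estimation alike. The cost remains exponential in the dimension, and the analysis assumes exact arithmetic, as does the original one.

\begin{thebibliography}{10}

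\bibitem[Bj\"orner et~al.(1999)]{Bjorner99}
A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White, and G.~M. Ziegler.
\newblock {\em Oriented Matroids}.
\newblock Cambridge University Press, second edition, 1999.

\bibitem[Edelsbrunner et~al.(1986)]{Edelsbrunner86}
H.~Edelsbrunner, J.~O'Rourke, and R.~Seidel.
\newblock Constructing arrangements of lines and hyperplanes with applications.
\newblock {\em SIAM Journal on Computing}, 15(2):341--363, 1986.

\bibitem[Enqvist et~al.(2015)]{Enqvist15}
O.~Enqvist, E.~Ask, F.~Kahl, and K.~{\AA}str\"om.
\newblock Tractable algorithms for robust model estimation.
\newblock {\em International Journal of Computer Vision}, 112:115--129, 2015.

\bibitem[He and Little(2023)]{He23}
X.~He and M.~A. Little.
\newblock An efficient, provably optimal algorithm for the 0-1 loss linear classification problem.
\newblock arXiv:2306.12344, 2023.

\bibitem[Johnson and Preparata(1978)]{Johnson78}
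D.~S. Johnson and F.~P. Preparata.
\newblock The densest hemisphere problem.
\newblock {\em Theoretical Computer Science}, 6(1):93--107, 1978.

\bibitem[Lauer(2015)]{Lauer15}
F.~Lauer.
\newblock On the complexity of piecewise affine system identification.
\newblock {\em Automatica}, 62:148--153, 2015.

\bibitem[Lauer(2018)]{Lauer18}
F.~Lauer.
\newblock On the exact minimization of saturated loss functions for robust regression and subspace estimation.
\newblock arXiv:1806.05833, 2018.

\bibitem[Liu and Jiang(2016)]{Liu16}
T.-Y. Liu and H.~Jiang.
\newblock Minimizing sum of truncated convex functions and its applications.
\newblock arXiv:1608.00236, 2016.

\bibitem[Loos and Weispfenning(1993)]{Loos93}
R.~Loos and V.~Weispfenning.
\newblock Applying linear quantifier elimination.
\newblock {\em The Computer Journal}, 36(5):450--462, 1993.

\bibitem[Meng et~al.(2026)]{Meng26}
X.~Meng, A.~G\'omez, and R.~Mazumder.
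\newblock Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements.
\newblock arXiv:2604.11584, 2026.

\end{thebibliography}

\end{document}
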